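# ASYMPTOTIC SUFFICIENCY OF THE KAPLAN–MEIER CURVE AND THE PRICE OF AN UNKNOWN CENSORING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

### Abstract

Consider $n$ independent lifetimes with a continuous distribution $F$, randomly censored on the right according to a distribution $G$ and followed up to a time $T$. The usual density estimators use only the Kaplan–Meier curve $\hat S$, which forgets the censoring times. We bound what can be lost in this way in an arbitrary decision problem, with no smoothness assumption on $F$.

If $G$ is known and the expected number at risk at $T$ is at least $k$, the sample can be rebuilt from $\hat S$ to within $2/\sqrt k$ in total variation.

Now let $G$ be unknown. Assume that the probability of being at risk at $T$ is bounded below, and that the censoring hazard is at most a constant multiple of the hazard of $F$. For every class of such $F$, every loss with values in $[0,1]$ and every $1\le r\le n/2$, one randomized function of $\hat S$ has maximal risk at most
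$$\mathcal R_{n-r}(G)+8n\,e^{-cr^2/n}$$
for all these $G$ simultaneously. Here $\mathcal R_{n-r}(G)$ is the minimax risk of a statistician who knows $G$ and sees the whole censored sample of $n-r$ subjects. The exponent has the right order. For large $n$ and $r\le n/8$, there are problems in which every rule that does not know $G$ exceeds $\mathcal R_{n-r}(G)$ by $c'e^{-Cr^2/n}$ for some $G$, even if it sees the whole sample.

## §1. Introduction

Let $X_1,\dots,X_n$ be independent lifetimes with a continuous distribution function $F$, and put $S=1-F$. The censoring times $Y_1,\dots,Y_n$ have distribution function $G$ and are independent of each other and of the lifetimes. Follow-up stops at a time $T$, which is finite unless stated otherwise. The data are
$$Z_i=\min(X_i,Y_i,T),\qquad \delta_i=I(X_i\le\min(Y_i,T)),\qquad 1\le i\le n.$$
We call them the *record* and write $P^n_{F,G}$ for their law. Only $\min(Y_i,T)$ matters, so we move any mass of $G$ beyond $T$ to the point $T$. Put
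$$R(t)=\#\{i:Z_i\ge t\},\quad \bar H(t)=P(Z_1\ge t),\quad \Lambda=-\log(1-F),\quad \Gamma=-\log(1-G).$$
Almost surely the observed death times $t_1<\dots<t_D$ are distinct and differ from the censored times. The Kaplan–Meier curve [2] is
$$\hat S(x)=\prod_{t_j\le x}\Big(1-\frac1{R(t_j)}\Big).$$

Zheng [1] estimated the density $f$ by a difference quotient of $\hat S$. When $f$, $f''$ and the censoring density are bounded, he obtained the almost sure uniform rate $(\log n/n)^{2/5}$ of uncensored data, up to a fixed time before the end of the support.

For uncensored data nothing is lost by working from the empirical distribution function, because it is sufficient. The Kaplan–Meier curve is not. Its jumps give the $t_j$ and the $R(t_j)$. Hence they give the number $\nu_j$ of censored observations in each gap
$$I_j=[t_j,t_{j+1}),\qquad 0\le j\le D,\quad t_0=-\infty,\quad t_{D+1}=\infty .$$
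They do not give the positions of these observations, which enter the likelihood through the factors $S(Z_i)$. Moreover, $G$ is usually unknown. So an estimator built on $\hat S$ might have the right rate and still lose a constant, and it might lose more in another problem.

In this paper we compare $\hat S$ with the record for all decision problems at once. We use the two measures introduced by Le Cam: deficiency [3] and the number of additional observations [4].

- In §2, $G$ is known and arbitrary. We rebuild the record from $\hat S$, uniformly in $F$ (Theorem 1).
- In §3, $G$ is unknown and subject to condition (4) below. From $\hat S$ alone we produce a slightly smaller record together with its censoring law (Theorem 2). This gives the main result, the risk bound of the abstract (Theorem 3). We also recover posterior distributions from $\hat S$ (Theorem 4).
- In §4 we prove lower bounds (Theorems 5 and 6). Theorem 6 also finds the smoothness of the censoring density that is needed when $G$ is itself a parameter of interest.

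A *randomization* is a Markov kernel, and a *rule* is a randomized decision rule. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. We shall need three standard facts.

**Lemma 1.** *(i) If $n\bar H(T)\ge k>0$ and $0<\varepsilon<1$, then*
$$P\Big\{\sup_{t\le T}\Big|\frac{R(t)}{n\bar H(t)}-1\Big|>\varepsilon\Big\}\le 2e^{-k\varepsilon^2/3}.$$
*(ii) If $N$ is a Poisson process with continuous mean function $A\le a$, then for $x>0$*
$$P\{\sup_t|N(t)-A(t)|>x\}\le2e^{-x^2/(2a+2x)}.$$

Indeed, $R/\bar H$ and $N-A$ are martingales. Doob's inequality for their exponentials extends Chernoff's bounds from the endpoint to the supremum.

**Lemma 2.** *Let $dP/dQ$ be proportional to $e^{-V}$, with $V$ bounded, and let $\phi(v)=e^v-1-v$. Then the Kullback–Leibler divergence satisfies $\mathrm{KL}(P,Q)\le E_P\phi(V)$.*

This holds because $\mathrm{KL}(P,Q)=\log E_Pe^V-E_PV$. We use it with Pinsker's inequality $\|P-Q\|^2\le \mathrm{KL}(P,Q)/2$.

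The third fact is a form of Poisson thinning [5].

**Lemma 3.** *Suppose $\bar H(T)>0$. Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes on $(-\infty,T)$ with mean measure $d\Lambda$. Start with subjects $1,\dots,n$. At each point of $\Pi_y$, if at least $y$ subjects are present, let the one with the $y$th smallest index die. Censor in either of the following ways.*

*(i) Subject $i$, if still present, is withdrawn at $Y_i$. The $Y_i$ are independent with law $G$ and independent of the $\Pi_y$.*

*(ii) $G$ is continuous before $T$. Further independent Poisson processes $\Pi'_y$ with mean measure $d\Gamma$ withdraw subjects by the same rule as for deaths. Those who remain are withdrawn at $T$.*

*In both cases the resulting record has law $P^n_{F,G}$.*

*Proof.* The place of subject $i$ among those present is predictable. So the process counting its death has compensator $\int I(i\text{ is present})\,d\Lambda$. In (ii), the process counting its withdrawal has compensator $\int I(i\text{ is present})\,d\Gamma$. A censored sample has the same compensators, conditionally on the $Y_i$ in case (i). Compensators that are given functionals of the past determine the law of a multivariate point process [6]. ∎

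**Remark.** Call a Poisson point *effective* if it removes a subject, and call $y$ its *label*. Deleting points that are not effective does not change the record.

In case (ii), given the ordered record, the subjects are assigned to the observations by a uniform permutation. Hence the labels of the observations before $T$ are conditionally independent, and the $i$th is uniform on $\{1,\dots,n-i+1\}$.

## §2. Sufficiency of $\hat S$ when $G$ is Known

Wellner [7] proved that $\hat S$ is asymptotically optimal for estimating $S$ itself. Sharp results on censored density estimation exist for particular losses and smoothness classes; see Efromovich [8] for integrated squared error. Comparisons valid for all bounded losses, such as Nussbaum's equivalence theorem [9] for uncensored data, need a smooth density. In applications, individual data are often rebuilt from published curves by spreading the censored times evenly [10]. We know of no earlier bound on the deficiency of $\hat S$.

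When $G$ is known, a short argument gives a bound that holds for every continuous $F$.

**Theorem 1.** *Let $G$ be any distribution.*

*(a) There is a randomization of $\hat S$, not depending on $F$, whose output is within $2/\sqrt k$ of $P^n_{F,G}$ for every continuous $F$ with $n\bar H(T)\ge k$.*

*(b) Let $T=\infty$ and $1\le k\le n$, and let $z$ be the $k$th largest of the $Z_i$. There is a randomization of $\hat S$ together with the observations $\{(Z_i,\delta_i):Z_i\ge z\}$, not depending on $F$, whose output is within $4/\sqrt k$ of $P^n_{F,G}$ for every continuous $F$.*

*Proof.* (a) We may assume $k\ge4$. Keep the deaths, draw $\nu_j$ censored times independently from $G$ conditioned on $I_j$, and permute the observations at random.

In the true record, given $\hat S$, the censored times in $I_j$ are independent with law proportional to $S\,dG$. For $y\in I_j$ put $V(y)=\Lambda(y)-\Lambda(t_j)$. By Lemma 2, the expected divergence between the two conditional laws is at most
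$$E\sum_{i:\,\delta_i=0}\phi(V(Z_i)).\tag1$$

Suppose subject 1 is censored at $y$. The death time of each other subject has subdistribution $\bar H\,d\Lambda$, and $\bar H\ge\bar H(y)$ to the left of $y$. Therefore
$$P\{V(y)>v\}\le e^{-\mu v},\qquad \mu=(n-1)\bar H(y)\ge3 .$$
Since $\phi$ increases on $[0,\infty)$ and $n\ge4$,
$$E\phi(V(y))\le\frac1{\mu(\mu-1)}\le\frac{8}{3(n\bar H(y))^2}.\tag2$$

The variable $\bar H(Z_1)$ is at least $k/n$, and it is stochastically larger than a uniform variable. So $E\bar H(Z_1)^{-2}\le2n/k$, and (2) gives
$$E\sum_{i:\,\delta_i=0}\phi(V(Z_i))\le\frac{16}{3k}.\tag3$$
Pinsker's inequality proves (a).

(b) We may assume $k\ge16$. Given the observations with $Z_i\ge z$, the others are independent and conditioned to lie below $z$. So we can proceed as in (a), with the gaps $I_j\cap(-\infty,z)$.

Put $T_0=\sup\{t:n\bar H(t)\ge k/2\}$. Then $n\bar H(T_0)\ge k/2\ge nP(Z_1>T_0)$, and Chernoff's bound gives $P(z>T_0)\le e^{-k/6}$. On the event $z\le T_0$, every rebuilt time is smaller than $T_0$. The expected divergence on this event is therefore bounded by (3), with $T_0$ and $k/2$ in place of $T$ and $k$. The distance is at most
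$$e^{-k/6}+\sqrt{16/(3k)}\le4/\sqrt k.\qquad∎$$

**Remark.** In case (a), for any loss with values in $[0,1]$, every rule based on the record is matched by a rule based on $\hat S$ whose risk differs by at most $2/\sqrt k$ at each such $F$.

## §3. Sufficiency of $\hat S$ when $G$ is Unknown

The construction of §2 uses the shape of $G$ inside gaps that are typically of length $1/n$. Theorem 6 will show that, for a rough and unknown $G$, no randomization of $\hat S$ can reproduce $P^n_{F,G}$. We shall instead produce a record with the same $F$ and a nearby censoring law that we know exactly.

For $0<k\le n$ and $M\ge1$, let $\mathcal P(k,M)$ be the set of pairs $(F,G)$, with $F$ continuous, such that
$$n\bar H(T)\ge k,\qquad \Gamma(y)-\Gamma(x)\le M\big(\Lambda(y)-\Lambda(x)\big)\quad(x<y<T).\tag4$$
Then $G$ is continuous before $T$, and $\Lambda(T)+\Gamma(T-)\le\ell$, where $\ell=\log(n/k)$. Fix an integer $1\le r\le n/2$ and put
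$$\varepsilon=\frac r{16n},\qquad m=\lfloor n-r/2\rfloor,\qquad \eta=8n\exp\Big\{-\frac{k\varepsilon^2}{6(M+\ell)}\Big\}.\tag5$$
When $k/n$ and $M$ are fixed, $\eta=8ne^{-cr^2/n}$ for a constant $c>0$. The bounds below hold for each $n$, so $T$, $k$ and $M$ may also vary with $n$.

**Lemma 4.** *Let $n_1,n_2,G_1,G_2$ be given, and let $\bar H_i$ correspond to $(F,G_i)$. There is a randomization, not depending on $F$, which takes $P^{n_1}_{F,G_1}$ to within $4e^{-k\varepsilon^2/6}$ of $P^{n_2}_{F,G_2}$ whenever*
$$n_2\bar H_2(T)\ge k/2,\qquad (1+\varepsilon)n_2\bar H_2(t)\le(1-\varepsilon)n_1\bar H_1(t)\quad(t\le T).$$

*Proof.* Generate two records by Lemma 3(i), with the same processes $\Pi_y$ and independent sets of censoring times. By Lemma 1, outside an event of probability at most $4e^{-k\varepsilon^2/6}$, the second number at risk never exceeds the first. Then every point effective for the second record is effective for the first.

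The first record displays its effective points and their labels. The randomization draws the second set of censoring times and runs the construction with these points only. Outside the exceptional event it returns the second record. ∎

Estimating $G$ from $s$ subjects set aside, and then applying Lemma 4, would cost about $s+n/\sqrt s\ge n^{2/3}$ subjects. We avoid this by using the independence of the processes $\Pi'_y$ and $\Pi_y$. A large part of the withdrawals can be spent on estimating $G$ without affecting the deaths. A few deaths are spent as landmarks, to locate those withdrawals in time.

**Theorem 2.** *There is a randomization of $\hat S$, depending only on $n,k,r,T$, which outputs a distribution $\tilde G$ from a fixed countable set and a record $\tilde{\mathbf Z}$ of $m$ subjects, with the following property.*

*For every $(F,G)\in\mathcal P(k,M)$, the output can be realized on one probability space with a pair $(G^\circ,\mathbf Z^\circ)$ such that the conditional law of $\mathbf Z^\circ$ given $G^\circ$ is exactly $P^m_{F,G^\circ}$. With probability at least $1-\eta$, we have both $(\tilde G,\tilde{\mathbf Z})=(G^\circ,\mathbf Z^\circ)$ and*
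$$e^{-2\varepsilon}\le\frac{1-G^\circ(t)}{1-G(t)}\le e^{2\varepsilon}\qquad(t<T).\tag6$$

*Proof.* Note that $\varepsilon\le1/32$. We may assume $k\varepsilon\ge2$, since otherwise $\eta>1$. Put $s=\lfloor k\varepsilon\rfloor$ and $q=\lfloor k/2\rfloor$. Then
$$k\varepsilon/2\le s\le q,\qquad q\ge k/3,\qquad (1-9\varepsilon)n\le m\le(1-8\varepsilon)n .$$
Generate the original record by Lemma 3(ii).

*The ideal pair.* Let $\tau_1<\dots<\tau_J$ be the points of $\Pi_1,\dots,\Pi_s$, and put $\tau_0=-\infty$, $\tau_{J+1}=T$. Let $N(t)$ count the points of $\Pi'_1,\dots,\Pi'_q$ up to $t$.

For $1\le j\le J$, let $\sigma_j$ be the first rational number in $(\tau_j,\tau_{j+1})$ in a fixed enumeration. Put $\sigma_0=-\infty$ and $\sigma_{J+1}=T$. Define
$$1-G^\circ(t)=\exp\{-N(\tau_j)/q\}\qquad(\sigma_j\le t<\sigma_{j+1},\ 0\le j\le J),$$
and place the remaining mass at $T$. There are countably many possible $G^\circ$.

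Draw $m$ censoring times from $G^\circ$, using independent uniform variables. Let $\mathbf Z^\circ$ be the record given by Lemma 3(i) with these times and the processes $\Pi_{s+1},\Pi_{s+2},\dots$. These processes are independent of $G^\circ$, so $\mathbf Z^\circ$ has the stated conditional law. Write $R^\circ$ for its number at risk, and $\bar H^\circ$ for the function $\bar H$ of the pair $(F,G^\circ)$.

*The randomization.* Define $(\tilde G,\tilde{\mathbf Z})$ in the same way, with the same uniform variables, but using only the points that are effective for the original record.

This requires the times and labels of the deaths. It also requires the labels of the withdrawals before the last death, and their order relative to the deaths. The death times and this order are determined by $\hat S$. By the Remark after Lemma 3, the labels have a known conditional law and can be drawn at random. Thus $(\tilde G,\tilde{\mathbf Z})$ is a randomization of $\hat S$ that depends on neither $F$ nor $G$.

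*The comparison.* Consider the events
$$\begin{aligned}
A_1&:\quad R(t)\ge(1-\varepsilon)n\bar H(t)\ \text{ for }t\le T,\\
A_2&:\quad |N(t)/q-\Gamma(t)|\le\varepsilon\ \text{ for }t<T,\\
A_3&:\quad \Lambda(\tau_{j+1})-\Lambda(\tau_j)\le\varepsilon/(2M)\ \text{ for }0\le j\le J,\\
A_4&:\quad R^\circ(t)\le(1+\varepsilon)m\bar H^\circ(t)\ \text{ for }t\le T.
\end{aligned}$$
Lemma 1 gives
$$P(A_1^c)\le2e^{-k\varepsilon^2/3},\qquad P(A_2^c)\le2e^{-q\varepsilon^2/(2\ell+2\varepsilon)}.$$
The points $\Lambda(\tau_j)$, $1\le j\le J$, form a Poisson process of rate $s$ on an interval of length at most $\ell$. Count the expected number of long spacings and use $s\ell\le k\log(n/k)\le n$. This gives
$$P(A_3^c)\le(1+s\ell)e^{-s\varepsilon/(2M)}\le(1+n)e^{-k\varepsilon^2/(4M)}.$$

If $\sigma_j\le t<\sigma_{j+1}$, then $t$ lies at most two spacings to the right of $\tau_j$. So on $A_2\cap A_3$, by (4),
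$$|N(\tau_j)/q-\Gamma(t)|\le\varepsilon+M\big(\Lambda(t)-\Lambda(\tau_j)\big)\le2\varepsilon,$$
which is (6). When (6) holds, $m\bar H^\circ(T)\ge k/2$. Applying Lemma 1 conditionally on $G^\circ$, we get
$$P(A_2\cap A_3\cap A_4^c)\le2e^{-k\varepsilon^2/6}.$$
The four bounds add up to at most $\eta$.

Suppose all four events occur. Then $R\ge q\ge s$ before $T$, so every point used to define $G^\circ$ is effective, and $\tilde G=G^\circ$. Also, since $s\le\varepsilon n\bar H(t)$,
$$s+R^\circ(t)\le\big[\varepsilon+(1+\varepsilon)e^{2\varepsilon}(1-8\varepsilon)\big]n\bar H(t)\le(1-\varepsilon)n\bar H(t)\le R(t).$$
Hence every point effective for $\mathbf Z^\circ$ is effective for the original record, and $\tilde{\mathbf Z}=\mathbf Z^\circ$. ∎

Now let $\mathcal F$ be any class of continuous distributions. Let $L(F,\cdot)$ be a measurable loss with values in $[0,1]$, on any action space. Call $G$ *allowed* if $(F,G)\in\mathcal P(k,M)$ for all $F\in\mathcal F$. Put
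$$\mathcal R_j(G)=\inf_d\ \sup_{F\in\mathcal F}E_{F,G}L(F,d),$$
where $d$ runs over all rules based on the record of $j$ subjects. The infimum is taken separately for each $G$, so this is the minimax risk when $G$ is known.

**Theorem 3.** *There is one rule $d^*$, based only on the Kaplan–Meier curve of $n$ subjects, such that for every allowed $G$*
$$\sup_{F\in\mathcal F}E_{F,G}L(F,d^*)\le\mathcal R_{n-r}(G)+3\eta .$$
*In particular, if $k/n$ and $M$ are fixed, the excess over $\mathcal R_{n-r}(G)$ is at most $8ne^{-cr^2/n}$, where $c>0$ depends only on $k/n$ and $M$.*

*Proof.* For each possible value $G'$ of $\tilde G$, choose a rule $d_{G'}$ for $m$ subjects whose maximal risk under $G'$ is at most $\mathcal R_m(G')+\eta$. Put $d^*=d_{\tilde G}(\tilde{\mathbf Z})$. This is measurable because there are countably many $G'$.

We may again assume $k\varepsilon\ge2$. Let $G$ be allowed, and let $G'$ satisfy (6). Since
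$$(1+\varepsilon)(1-16\varepsilon)\le(1-\varepsilon)(1-9\varepsilon)e^{-2\varepsilon},$$
Lemma 4 gives a randomization $\mathcal K$ with
$$\|\mathcal KP^m_{F,G'}-P^{n-r}_{F,G}\|\le\eta\qquad(F\in\mathcal F).\tag7$$
Therefore $\mathcal R_m(G')\le\mathcal R_{n-r}(G)+\eta$. By Theorem 2,
$$E\,L(F,d^*)\le\eta+E\big[I(G^\circ\text{ satisfies }(6))\,L(F,d_{G^\circ}(\mathbf Z^\circ))\big]\le\mathcal R_{n-r}(G)+3\eta.$$

For the last assertion, note that the excess is at most 1, and that $\min(1,24ne^{-x})\le\sqrt{24n}\,e^{-x/2}\le8ne^{-x/2}$. ∎

We return to the problem of [1]. Let lifetimes and censoring times be positive, fix $T$ and $B\ge1$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,T]$. Let $\mathcal F$ be any class with continuous densities $1/B\le f\le B$ on $[0,T]$ and with $S(T)\ge1/B$. Let $\mathcal G$ consist of all $G$ with a density $g\le B$ on $[0,T)$ and with $1-G(T-)\ge1/B$.

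**Corollary.** *Put $r_n=\lceil A\sqrt{n\log n}\,\rceil$, where $A=A(B)$ is large enough.*

*(i) Let $\mathcal E_j(G)$ be the minimax expected supremum error over $\mathcal F$ for $j$ subjects and known $G$. There are randomized estimators $f_n$, based only on $\hat S$, such that for all large $n$ and all $G\in\mathcal G$*
$$\sup_{F\in\mathcal F}E\|f_n-f\|_\infty\le\mathcal E_{n-r_n}(G)+n^{-2}.$$

*(ii) Let $e_n(G)$ be the infimum of the $e$ for which some estimator, using $G$ and the record of $n-r_n$ subjects, has error at most $e$ with probability at least $1-n^{-2}$ throughout $\mathcal F$. There are randomized estimators $f_n$, based only on $\hat S$, such that for all $F\in\mathcal F$ and $G\in\mathcal G$*
$$\|f_n-f\|_\infty\le e_n(G)+1/n\quad\text{for all large }n,\quad\text{a. s.}$$

*Proof.* Condition (4) holds with $k=n/B^2$ and $M=B^3$. Choose $A$ so that $3B\eta\le n^{-2}$ for large $n$.

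For (i), truncate all estimators to $[0,B]$ and apply Theorem 3 to the loss $\|f_n-f\|_\infty/B$.

For (ii), let $e'(G')$ be defined like $e_n$, but for $m$ subjects and probability $1-2n^{-2}$. Choose $d_{G'}$ to achieve $e'(G')+1/n$, and put $f_n=d_{\tilde G}(\tilde{\mathbf Z})$. By (7), $e'(G')\le e_n(G)$ whenever $G'$ satisfies (6). So the asserted inequality fails with probability at most $3n^{-2}$, and the Borel–Cantelli lemma applies. ∎

For example, whenever $\mathcal E_n(G)\sim c(G)(\log n/n)^{2/5}$, the constant $c(G)$ is attained from $\hat S$ without knowledge of $G$.

**Remark.** The second condition in (4) cannot simply be dropped. Take $T=2$. Let $F_0$ have no mass before $T$, and let $F_1$ have mass $1/n$ on $[1,2]$ and none earlier. Let $G$ have mass $p$ at $T$ and the rest on $[0,1]$.

A test that chooses $F_1$ with probability $u$ when $\hat S\equiv1$ has maximal error at least $\max(u,(1-u)e^{-p})-o(1)$. This maximum is smallest only at $u=1/(1+e^p)$, and that value is the limiting minimax risk for known $G$ and $n-o(n)$ subjects. No $u$ serves both $p=1$ and $p=1/2$.

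A Bayesian need not give up any subjects. The next result is an approximate form of partial sufficiency in the Bayesian sense; see [11] for that notion. The likelihood is $\mathcal L(F)=\prod_jf(t_j)\prod_{\delta_i=0}S(Z_i)$. Moving each censored time to the end of its gap gives
$$\tilde{\mathcal L}(F)=\prod_{j=1}^Df(t_j)\prod_{j=0}^DS(\min(t_{j+1},T))^{\nu_j},$$
which depends on the data only through $\hat S$ and does not involve $G$.

**Theorem 4.** *Take any prior on a measurably parametrized class $\mathcal F$ of distributions with densities, and any allowed $G$. Let $\pi$ and $\tilde\pi$ be the posteriors computed from $\mathcal L$ and $\tilde{\mathcal L}$. Under the joint law of $F$ and the record,*
$$E\|\tilde\pi-\pi\|\le2e^{-k/12}+Me^{2n/k}\sqrt{6\ell/k}.$$
*This is $O(n^{-1/2})$ when $k/n$ and $M$ are fixed.*

*Proof.* Let $U(t)$ count the withdrawals before $t$ that follow the last death before $t$, or all withdrawals before $t$ if there has been no death. Then $\mathcal L/\tilde{\mathcal L}=e^W$, where $W=\int_{-\infty}^TU\,d\Lambda\ge0$.

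The number $w=\sum_jU(t_j)/R(t_j)$ does not depend on $F$. So $d\tilde\pi/d\pi$ is proportional to $e^{w-W}$, and
$$\|\tilde\pi-\pi\|\le\int|e^{w-W}-1|\,d\pi\le e^w\int|w-W|\,d\pi.\tag8$$

By Lemma 1, $R(T)\ge k/2$ except with probability at most $2e^{-k/12}$. On this event $w\le2n/k$ and
$$w-W=\int_{-\infty}^T I(R\ge k/2)\frac UR\,(dN^1-R\,d\Lambda),\tag9$$
where $N^1$ counts the deaths.

Given the $Z_i$, the indicators are independent. By (4), an observation before $T$ is censored with conditional probability at most $M/(1+M)$. Hence $P(U(t)\ge j)\le(M/(1+M))^j$ and $EU(t)^2\le3M^2$. The martingale integral in (9) therefore has second moment at most $6M^2\ell/k$ for each $F$. Taking expectations in (8) completes the proof. ∎

## §4. Sharpness of the Rates

The likelihood factors into a part for $F$ and a part for $G$, so one might expect knowledge of $G$ to be worth nothing. Robins and Ritov [12] showed that this reasoning can fail in models with covariates. We show that here the knowledge can be worth the number of subjects given up in Theorem 3, up to a constant, once $r\ge\sqrt{n\log n}$.

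The task of naming unseen cells is a familiar way to measure the value of extra observations; compare [13]. The complex bound on Bernstein polynomials is used as in [14]. We also need the two-constants theorem [15] in the following form. There is an absolute $\omega\in(0,1)$ such that any polynomial $\psi$ with $|\psi|\le B$ on $\{|w|\le3\}$, where $B\ge1$, and $|\psi|\le b$ on $[-2,-1]$ satisfies
$$|\psi(1)|\le b^\omega B.\tag{10}$$

**Theorem 5.** *Let $T=2$, $k=n/12$ and $M=9$. There are absolute constants $c,C,n_0>0$ with the following property. For $n\ge n_0$ and $0\le r\le n/8$, there are a finite class $\mathcal F$, with densities bounded by 1, and a zero–one loss such that every rule $d$ based on the whole record of $n$ subjects satisfies*
$$\sup_{F\in\mathcal F}E_{F,G}L(F,d)\ge\mathcal R_{n-r}(G)+c\,e^{-Cr^2/n}$$
*for some allowed $G$.*

*Proof.* Put $\rho=\max(r/n,20/\sqrt n)$, and take $n_0$ so large that $\rho\le1/8$.

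*The problem.* Divide $[1,2]$ into $K\ge4n^2$ equal cells, numbered from 0. Let $h_j$ be $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere. For $\theta\in\{-1,1\}^K$, let $F_\theta$ have density $(1+\sum_j\theta_jh_j)/3$ on $[0,3]$. A death in cell $j$ reveals $\theta_j$.

Let $G_\gamma$ spread mass $\gamma$ uniformly on $[0,1]$ and put the rest at $T$. It is allowed for $1/4\le\gamma\le3/4$, because on $[0,1]$ its hazard is at most 3 and that of $F_\theta$ is at least $1/3$.

An action is either "pass" or a list of $a=\lceil n/6\rceil$ distinct cells other than cell 0, each with a sign. A list is *correct* if all its signs agree with $\theta$. The loss is 0 for a pass when $\theta_0=-1$ and for a correct list when $\theta_0=1$. Otherwise it is 1.

*Known $G$.* Let $\gamma$ lie in $J=[\frac12-2\rho,\frac12-\rho]$. Among $n-r$ subjects, the number of deaths in $[1,2]$ is binomial with mean at least
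$$(1-\rho)(\tfrac12+\rho)n/3\ge n/6+\rho n/8.$$
By Chebyshev's inequality, it is less than $a$ with probability at most $16/(n\rho^2)\le1/25$. The probability that two deaths share a cell, or that one falls in cell 0, is at most $n^2/K\le1/4$.

So a correct list is available with a probability $p\ge1/2$ that depends on $\gamma$ but not on $\theta$. When one is available, give it with probability $1/(2p)$; otherwise pass. This rule has risk $1/2$ for all $\theta$. Hence
$$\mathcal R_{n-r}(G_\gamma)\le1/2\qquad(\gamma\in J).\tag{11}$$

*Unknown $G$.* Let the largest risk of $d$ over all $\theta$ and all $\gamma\in J$ be $1/2+b$. Give $\theta_1,\dots,\theta_{K-1}$ the uniform prior. Let $\varphi_\pm(\gamma)$ be the probability that $d$ gives a correct list when $\theta_0=\pm1$.

On $J$ we have $\varphi_+\ge1/2-b$ and $\varphi_-\le1/2+b$. Changing $\theta_0$ changes the law of the record by at most $n/K$. Therefore
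$$|\varphi_+(\gamma)-1/2|\le b+n/K\qquad(\gamma\in J).\tag{12}$$

At $\gamma=1/2+\rho$, the number of deaths in $[1,2]$ has mean $n/6-\rho n/3$. It exceeds $a-3$ with probability at most $4/(n\rho^2)\le1/100$. Otherwise every list contains three cells without a death, and their signs are independent and uniform given the record. Thus
$$\varphi_+(1/2+\rho)\le1/100+1/8<1/4.\tag{13}$$

Since $G_\gamma=\gamma G_1+(1-\gamma)G_0$, we can write
$$\varphi_+(\gamma)-\frac12=\sum_{j=0}^n u_j\binom nj\gamma^j(1-\gamma)^{n-j},\qquad|u_j|\le\frac12 .$$
Put $\psi(w)=\varphi_+(\frac12+\rho w)-\frac12$. For complex $w$ with $|w|\le3$,
$$|\psi(w)|\le\big(|\tfrac12+\rho w|+|\tfrac12-\rho w|\big)^n\le(1+4\rho^2|w|^2)^{n/2}\le e^{18n\rho^2}.$$
Now (10), (12) and (13) give
$$b+n/K\ge\big(4e^{18n\rho^2}\big)^{-1/\omega}.$$
Choose $K$ at the outset so that $n/K$ is at most half of the right side. Since $n\rho^2\le r^2/n+400$, the theorem follows from (11). ∎

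**Remark.** For fixed $k/n\le1/12$ and $M\ge9$, Theorems 3 and 5 show that the number of subjects needed to guarantee an excess risk of $n^{-A}$, with $A>0$ fixed, is of exact order $\sqrt{n\log n}$. For a small constant excess they place it between the orders $\sqrt n$ and $\sqrt{n\log n}$. We have not closed this last gap.

Finally we ask when the record itself can be rebuilt without knowing $G$. Take $T=1$ and $0<\beta\le1$. Let $\mathcal Q_\beta$ consist of the pairs of distributions on $(0,\infty)$ whose densities on $[0,1)$ satisfy
$$\tfrac14\le f,g\le\tfrac34,\qquad|g(x)-g(y)|\le|x-y|^\beta.$$
Let $\mathcal Q_*$ be the subclass with the known censoring density $g=1/2$. For a class $\mathcal Q$, let $\Delta_n(\mathcal Q)$ be the infimum, over randomizations of $(\hat S,R(1))$, of the largest distance over $\mathcal Q$ between the output and $P^n_{F,G}$.

The lower bound below uses a sign-guessing problem, following Brown and Zhang [16] and Ray and Schmidt-Hieber [17].

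**Theorem 6.** *As $n\to\infty$,*
$$\Delta_n(\mathcal Q_*)\asymp n^{-1/2},\qquad \Delta_n(\mathcal Q_\beta)\asymp\min(1,n^{1/2-\beta}).$$
*So the order in Theorem 1(a) cannot be improved, and $(\hat S,R(1))$ is asymptotically sufficient for $(F,G)\in\mathcal Q_\beta$ if and only if $\beta>1/2$.*

*Proof.* For $\mathcal Q_*$ read $\beta=1$ throughout. We write $c,C$ for various positive constants.

*Upper bound.* The number of censored times in each $I_j\cap[0,1)$ is known. Draw them uniformly there. Their true conditional density is proportional to $Sg$. Lemma 2 therefore applies with $|V(y)|\le C(y-t_j)^\beta$, where now $t_0=0$.

The death subdensity is at least $1/16$. So the distance from a censored time back to the preceding death, or to 0, exceeds $v$ with probability at most $e^{-(n-1)v/16}$. The quantity (1) is thus at most $Cn^{1-2\beta}$, and Pinsker's inequality gives the bound.

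*Lower bound.* Let $\chi\ne0$ be smooth, with support in $(0,1)$ and $\int\chi=0$. For $\theta\in\{-1,1\}^n$ put
$$\chi_\theta(x)=\sum_{j=1}^n\theta_j\chi(nx-j+1).$$
On $[0,1)$ take
$$\begin{aligned}
S&=1-x/2+n^{-1}\chi_\theta,& 1-G&=1-x/2&&\text{for }\mathcal Q_*,\\
S&=1-x/2,& 1-G&=1-x/2+n^{-1-\beta}\chi_\theta&&\text{for }\mathcal Q_\beta.
\end{aligned}$$
These pairs belong to the classes once $\chi$ is multiplied by a small constant. Give $\theta$ the uniform prior.

We have $\int\chi=\int\chi'=\int x\chi'(x)\,dx=0$. So the probabilities of a death and of a withdrawal in the cell $[(j-1)/n,j/n)$ do not depend on $\theta$. Given the cell and the indicator of every observation, the pairs consisting of $\theta_j$ and the positions in cell $j$ are independent for different $j$.

Call a cell *lonely* if it contains exactly one observation and that observation is censored. Let $\mathcal C$ be the record with the positions inside lonely cells erased. It determines $(\hat S,R(1))$.

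Consider the problem of guessing all the signs, and let $W$ count the right guesses. Given $\mathcal C$, the signs are independent. Among rules based on $\mathcal C$, the number $W$ is therefore stochastically largest for the rule that takes the more probable sign in each cell, with ties broken in favour of $+1$. Denote its value by $W_0$.

Given the cells and indicators, $W_0$ has variance at most $n/4$. Its conditional mean changes by at most 2 when the cell and indicator of one observation are changed. By the Efron–Stein inequality,
$$\operatorname{Var}W_0\le Cn.\tag{14}$$

In a lonely cell, a guess from $\mathcal C$ is right with probability $1/2$. The two laws of the erased position are at distance at least $cn^{-\beta}$. So the best guess from the record is right with probability $1/2+p_j$, where $p_j\ge cn^{-\beta}$. The record thus yields a number of right guesses distributed as $W_0+W_1$. Here, given $\mathcal C$, $W_1$ is a sum of independent Bernoulli variables with means $p_j$, one for each lonely cell.

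Each cell is lonely with probability at least $1/(4e)$. Hence, with probability at least $c$, there are at least $cn$ lonely cells. The Paley–Zygmund inequality then gives $P(W_1\ge cn^{1-\beta})\ge c$. By (14), with $C$ large enough,
$$P\{W_1\ge cn^{1-\beta},\ |W_0-EW_0|\le C\sqrt n\}\ge c.$$

Take the loss $1-\Phi((W-EW_0)/\sqrt n)$, where $\Phi$ is the standard normal distribution function. The Bayes risk from the record is smaller than that from $\mathcal C$ by at least $c\min(1,n^{1/2-\beta})$. Since the loss lies in $[0,1]$, this difference is a lower bound for $\Delta_n$. ∎

## References

[1] Zheng Zukang, Strong uniform consistency for density estimator from randomly censored data, *Chin. Ann. of Math.*, **9B**: 2 (1988).

[2] Kaplan, E. L. & Meier, P., Nonparametric estimation from incomplete observations, *J. Amer. Statist. Assoc.*, **53** (1958), 457–481.

[3] Le Cam, L., Sufficiency and approximate sufficiency, *Ann. Math. Statist.*, **35** (1964), 1419–1455.

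[4] Le Cam, L., On the information contained in additional observations, *Ann. Statist.*, **2** (1974), 630–649.

[5] Lewis, P. A. W. & Shedler, G. S., Simulation of nonhomogeneous Poisson processes by thinning, *Naval Res. Logist. Quart.*, **26** (1979), 403–413.

[6] Jacod, J., Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **31** (1975), 235–253.

[7] Wellner, J. A., Asymptotic optimality of the product limit estimator, *Ann. Statist.*, **10** (1982), 595–602.

[8] Efromovich, S., Density estimation under random censorship and order restrictions: from asymptotic to small samples, *J. Amer. Statist. Assoc.*, **96** (2001), 667–684.

[9] Nussbaum, M., Asymptotic equivalence of density estimation and Gaussian white noise, *Ann. Statist.*, **24** (1996), 2399–2430.

[10] Guyot, P., Ades, A. E., Ouwens, M. J. N. M. & Welton, N. J., Enhanced secondary analysis of survival data: reconstructing the data from published Kaplan–Meier survival curves, *BMC Med. Res. Methodol.*, **12** (2012), article 9.

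[11] Basu, D., On partial sufficiency: a review, *J. Statist. Plann. Inference*, **2** (1978), 1–13.

[12] Robins, J. M. & Ritov, Y., Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Statist. Med.*, **16** (1997), 285–319.

[13] Low, M. G. & Zhou, H. H., A complement to Le Cam's theorem, *Ann. Statist.*, **35** (2007), 1146–1165.

[14] Nacu, Ş. & Peres, Y., Fast simulation of new coins from old, *Ann. Appl. Probab.*, **15** (2005), 93–115.

[15] Ransford, T., *Potential Theory in the Complex Plane*, Cambridge University Press, 1995, §4.3.

[16] Brown, L. D. & Zhang, C.-H., Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2, *Ann. Statist.*, **26** (1998), 279–287.

[17] Ray, K. & Schmidt-Hieber, J., The Le Cam distance between density estimation, Poisson processes and Gaussian white noise, *Math. Stat. Learn.*, **1** (2018), 101–170.
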